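# Integrated bias of the kernel regression estimate and the dimension of the design

Claude

*Autonomous unpublished manuscript*

**Summary:** For a Lipschitz regression function, the bias of a kernel estimate with bandwidth $h$ is $O(h)$. Integration with respect to a smooth design distribution reduces it to $O(h^2)$. This paper asks which designs permit such a cancellation. We show, with no regularity assumption, that a gain of any power of $h$ forces the local dimension of the design to be an integer at almost every point where it exists. This follows from an inequality for the upper and lower local dimensions that is sharp up to a constant factor. As a consequence, for designs of dimension $s\le 3$ and bandwidths $cn^{-a}$, the density estimate built from kernel regression residuals can have the oracle rate $n^{-2/5}$ for all Lipschitz regression functions only if $s\le 3/2$, $s=2$ or $s=3$. All these values occur.

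*AMS subject classifications.* Primary: 62G08; Secondary: 62G07, 28A75.

*Key words and phrases:* kernel regression, integrated bias, regression residual, local dimension, Marstrand's theorem.

## 1 Introduction

Let $Y=m(X)+Z$, where the $d$-dimensional vector $X$ and the noise $Z$ are independent, $\mathbb E\{Z\}=0$, and $m$ is Lipschitz continuous. The distribution $\mu$ of $X$ is called the design. It has compact support and is otherwise arbitrary. We write $S_{x,h}$ for the closed ball with center $x$ and radius $h$.

Fix $q\ge0$ and put
$$w_h(x,y)=(h^2-\|x-y\|^2)^q\,I_{\{\|x-y\|\le h\}},\qquad v_h(x)=\int w_h(x,y)\,\mu(dy).$$
The values $q=0,1,2$ give the window, Epanechnikov and biweight kernels. The kernel regression estimate from i.i.d. data $(X_i,Y_i)$, $i\le n$, and its population version are
$$m_n(x)=\frac{\sum_i w_h(x,X_i)Y_i}{\sum_i w_h(x,X_i)},\qquad \bar m_h(x)=\frac{\int w_h(x,y)m(y)\,\mu(dy)}{v_h(x)},$$
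with $0/0=0$. Our subject is the *integrated bias* and its worst case,
$$B_h(m)=\int(\bar m_h-m)\,d\mu,\qquad \beta(h)=\sup\{|B_h(m)|:\operatorname{Lip}(m)\le1\}.$$
Trivially $\beta(h)\le h$.

Györfi and Walk [9] met this quantity when estimating the density $f$ of $Z$. Suppose that $f$ is twice continuously differentiable with compact support, and let $K$ be a bounded symmetric density with compact support. With a second, independent sample $(X_i',Y_i')$, $i\le n$, and $b_n=n^{-1/5}$, put
$$f_n(z)=\frac1{nb_n}\sum_{i=1}^nK\Big(\frac{z-Y_i'+m_n(X_i')}{b_n}\Big),\qquad R_n=\mathbb E\int|f_n(z)-f(z)|\,dz.$$
Their Theorem 2.1 gives
$$R_n\le C\Big(n^{-2/5}+\mathbb E\Big|\int(m_n-m)\,d\mu\Big|+\mathbb E\int(m_n-m)^2d\mu\Big),\tag{1.1}$$
and its proof applies to any function $m_n$ built from the first sample. For a partitioning estimate they deduce $R_n=O(n^{-2/5}+n^{-2/(d+2)})$ under every design. For $d\le3$ this is the rate of an oracle who observes the noise. For the window estimate, their Corollary 4.1 contains the additional term $|B_h(m)|$, which they leave unevaluated.

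For which designs is this term of smaller order than $h$? Let $\underline s(x)$ and $\overline s(x)$ be the lower and upper limits of $\log\mu(S_{x,t})/\log t$ as $t\to0$. If they agree, their value is the *local dimension* at $x$. We prove that $\beta(h)=O(h^{1+\varepsilon})$ with $0<\varepsilon\le1$ implies
$$\overline s(x)-\underline s(x)\ \ge\ c(d,q)\,\varepsilon\,\operatorname{dist}(\underline s(x),\mathbb Z)\qquad\text{for $\mu$-almost all }x.$$
Thus a non-integer local dimension rules out every polynomial gain. It follows that a design of lower dimension can be worse. The best exponent of $R_n$ is $2/5$ for the uniform design on the unit cube, but only $0.268\ldots$ for the uniform design on the Menger sponge inside it.

Oracle properties of residual density estimates under smooth designs were studied by Efromovich [6] and Samb [15], and consistency under arbitrary designs by Devroye et al. [5]. Integrated bias also governs imputation and matching estimates, see Cheng [3], Abadie and Imbens [1] and Viel et al. [16]. Their second order bounds assume a design density with some smoothness. We know of no earlier necessary condition of the above kind. The analogous remainder for nearest neighbor estimates in [9] is not treated here.

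We use two elementary facts. For each $\lambda>0$,
$$\int_{S_{y,\lambda h}}\frac{\mu(dx)}{\mu(S_{x,h})}\le C(d,\lambda),\qquad \int\frac{\mu(S_{x,\lambda h})}{\mu(S_{x,h})}\,\mu(dx)\le C(d,\lambda).\tag{1.2}$$
Indeed, a set of diameter at most $h$ contributes at most 1 to the first integral, and the second bound follows by Fubini's theorem. Also, exchanging $x$ and $y$ gives, for bounded measurable $g$,
$$B_h(g)=\frac12\iint w_h(x,y)\,(g(y)-g(x))\Big(\frac1{v_h(x)}-\frac1{v_h(y)}\Big)\mu(dx)\mu(dy).\tag{1.3}$$
So $B_h$ measures the asymmetry of the averaging operator. Minne and Tewodrose [12] study this asymmetry in connection with mean value Laplacians.

## 2 The rate of convergence of the integrated bias

Marstrand [11] proved that if $\mu(S_{x,t})/t^s$ has a positive finite limit on a set of positive measure, then $s$ is an integer. Kirchheim and Preiss [10] showed that the support is an analytic variety if $\mu(S_{x,t})$ does not depend on the point $x$ of the support. Chousionis, Prat and Tolsa [4] obtained a square function version of Marstrand's theorem by a compactness argument.

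A local dimension controls $\mu(S_{x,t})/t^s$ only up to an unbounded factor $t^{o(1)}$. We therefore need a bound that depends polynomially on this factor. The idea of expanding a smoothed mass function along the support comes from [11] and Preiss [13]. A quantitative use of such expansions at points in general position appears in Ruiz de Villa and Tolsa [14].

**Theorem 2.1** *Let $s\in(0,d)$ be a non-integer, and put*
$$\kappa=\operatorname{dist}(s,\mathbb Z),\qquad c_1=24(4d+6q+7)60^d,\qquad N=c_1/\kappa.$$
*There is $A_0=A_0(d,q,s)$ such that the following holds for all $A\ge A_0$ and $r>0$. If a Borel set $G$ with $\mu(G)\ge1/A$ satisfies*
$$t^s/A\le\mu(S_{x,t})\le At^s\qquad(x\in G,\ \ A^{-N}r\le t\le r),\tag{2.1}$$
*then*
$$\frac1r\int_0^r\beta(h)\,dh\ \ge\ A^{-N}r.\tag{2.2}$$

PROOF. Constants $C$ depend only on $d$ and $q$, and $A$ is as large as needed. Put $p=\lceil5/\kappa\rceil\le6/\kappa$ and, for $0\le j\le d$,
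$$\tau_j=A^{-60^jp},\qquad T_j=A^{-1}\tau_{j+1}\cdots\tau_d,\qquad\delta=\tau_d^2,\qquad\eta=A^{-N/2}.$$
Then
$$\tau_j^\kappa\le A^{-5},\qquad \tau_jT_j\ge\delta,\qquad\eta\le\delta^{4d+6q+7}.\tag{2.3}$$
A *scale* is a number $A^{-i}\ge\delta^2$ with an integer $i\ge1$. There are at most $N$ scales.

We may assume that $G$ lies in the support. Replace $\mu$ by $\nu(\cdot)=r^{-s}\mu(r\,\cdot)$, of total mass $M=r^{-s}$, and replace $G$ by $G/r$. From now on $v_h$, $B_h$ and $\beta$ refer to $\nu$. Then $\nu(G)\ge M/A$, and (2.1) holds for $\nu$ with $r=1$. Suppose that (2.2) fails. This means that
$$\int_0^1\beta(h)\,dh<M\eta^2.$$

*Step 1: $v_h$ is nearly constant on nearby points.* We have
$$v_h(y)\le v_{h+\ell}(x),\qquad \ell=\|x-y\|,$$
because $h^2-\rho^2\le(h+\ell)^2-(\rho+\ell)^2$ for $\rho\le h$. Define
$$g_h=\min\{v_h/A,1\},\qquad \tilde g_h=\frac1\eta\int_h^{h+\eta}g_u\,du.$$
Then $\tilde g_h(y)\le\tilde g_{h+\ell}(x)\le\tilde g_h(x)+\ell/\eta$, so $\operatorname{Lip}(\tilde g_h)\le1/\eta$. Since $g_h\le\tilde g_h\le g_{h+\eta}$,
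$$B_h(g_h)\le B_h(\tilde g_h)+\int(\tilde g_h-g_h)\,d\nu\le\frac{\beta(h)}\eta+\int(g_{h+\eta}-g_h)\,d\nu.$$
Integration over $h$ gives $\int_0^1B_h(g_h)\,dh\le2M\eta$.

For $g=g_h$ the integrand in (1.3) is nonnegative. For $x,y\in G$ and $h\le1$ it is at least $A^{-3}w_h(x,y)(v_h(x)-v_h(y))^2$, because $v_h\le A$ on $G$. Hence the function
$$e(x)=\int_G\int_0^1w_u(x,y)\,(v_u(x)-v_u(y))^2\,du\,\nu(dy)$$
satisfies $\int_Ge\,d\nu\le4A^3M\eta$. By Markov's inequality, $G'=\{x\in G:e(x)\le8A^4\eta\}$ has mass at least $M/(2A)$.

*Step 2: a subset with enough mass at every scale.* For each scale $t$, fix a partition of $\mathbb R^d$ into a grid of cubes of diameter $t$. Choose a point of $G$ in each cube that meets $G$. The balls of radius $t$ around these points have mass at least $t^s/A$ and overlap at most $C$ times. So at most $CAMt^{-s}$ cubes meet $G$.

Start from $G'$. Whenever a cube of some scale $t$ meets the current set in a nonempty set of mass less than $A^{-3}t^s$, delete that intersection. No cube is used twice, so the process stops. The deleted mass is at most $CNMA^{-2}<M/(2A)$. There remains a nonempty set $E\subset G'$ with
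$$\nu(E\cap S_{x,t})\ge A^{-3}t^s\qquad\text{for all $x\in E$ and all scales }t.\tag{2.4}$$

*Step 3: a smooth mass function.* Let $\phi(u)=(1-u)_+^{q+4}$, a convex $C^3$ function. For $\delta\le h\le1/2$ put
$$U_h(x)=h^{-s}\int\phi\Big(\frac{\|x-z\|^2}{h^2}\Big)\nu(dz)=c(q)\,h^{-s-2q-8}\int_0^hv_u(x)(h^2-u^2)^3u\,du.\tag{2.5}$$
The second equality is a beta integral. By (2.1), on every ball $S_{x,h}$ with $x\in G$,
$$\|D^iU_h\|\le CAh^{-i}\qquad(i=1,2,3).\tag{2.6}$$
We claim that
$$|\nabla U_h(x)\cdot(y-x)|\le CA\,t^2/h^2\qquad(x,y\in E,\ \ \|x-y\|\le t,\ \ \delta\le t\le h/3).\tag{2.7}$$

By (2.4) and the bound on $e(x)$, some $y'\in E\cap S_{y,\delta^2}$ satisfies
$$\int_0^1w_u(x,y')(v_u(x)-v_u(y'))^2du\le8A^7\eta\,\delta^{-2s}\le\eta\,\delta^{-2d-1}.$$
For $u\ge3t$ we have $w_u(x,y')\ge\delta^{2q}$. The Cauchy–Schwarz inequality and (2.3) give
$$\int_{3t}^h|v_u(x)-v_u(y')|\,du\le\delta^{d+2q+3}.$$
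So the range $u\ge3t$ in (2.5) contributes at most $C\delta^2$ to $|U_h(x)-U_h(y')|$. The range $u\le3t$ contributes at most $CAt^2/h^2$, since there $v_u\le Ah^{s+2q}$ on $G$. Moreover $|U_h(y)-U_h(y')|\le CA\delta^2/h$ by (2.6). Thus $|U_h(x)-U_h(y)|\le CAt^2/h^2$, and Taylor's formula with (2.6) yields (2.7).

*Step 4: an integer larger than $s$.* Call $k\in\{0,\dots,d\}$ *admissible* if there are $x_0\in E$, a scale $t_0\ge T_k$ and a $k$-dimensional linear subspace $V$ such that
$$\operatorname{dist}(y-x_0,V)\le\tau_kt_0\qquad\text{for all }y\in E\cap S_{x_0,t_0}.\tag{2.8}$$
The value $d$ is admissible. Let $k$ be the least admissible value, and fix corresponding $x_0,t_0,V$.

By (2.8), the set $E\cap S_{x_0,t_0}$ is covered by $C\tau_k^{-k}$ balls of radius $\tau_kt_0$ with centers in $E$. So (2.1) and (2.4) give $A^{-3}\le CA\tau_k^{s-k}$. If $k<s$, the right side is at most $CA^{-4}$ by (2.3), which is impossible. Therefore
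$$k\ge s+\kappa.\tag{2.9}$$

*Step 5: the Hessian nearly vanishes on $V$.* Put $\tau=\tau_{k-1}$, so that $\tau_k=\tau^{60}$. Let $P$ be the orthogonal projection onto $V$. Take $x\in E\cap S_{x_0,t_0/2}$, $\lambda\in\{\tau^{15},\tau^{30}\}$ and a unit vector $\omega\in V$.

The number $\lambda t_0$ is a scale not smaller than $T_{k-1}$, and $k-1$ is not admissible. Hence some $y\in E\cap S_{x,\lambda t_0}$ has
$$\operatorname{dist}(y-x,V\cap\omega^\perp)>\tau\lambda t_0.$$
By (2.8), $\operatorname{dist}(y-x,V)\le2\tau^{60}t_0$, and so $|\omega\cdot(y-x)|\ge\tau\lambda t_0/2$. Choosing $\omega$ parallel to $P\xi$, we obtain for every $\xi\in\mathbb R^d$
$$\|P\xi\|\le\frac2{\tau\lambda}\Big(\sup_{y\in E\cap S_{x,\lambda t_0}}\frac{|\xi\cdot(y-x)|}{t_0}+2\tau^{60}\|\xi\|\Big).\tag{2.10}$$

Let $\tau t_0\le h\le t_0$. As $CA\le1/\tau$, (2.6) gives $t_0^i\|D^iU_h\|\le\tau^{-4}$ for $i=1,2,3$. Apply (2.10) with $\xi=t_0\nabla U_h(x)$ and $\lambda=\tau^{30}$. By (2.7),
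$$t_0\|P\nabla U_h(x)\|\le2\tau^{-31}(\tau^{57}+2\tau^{56})\le6\tau^{25}\qquad(x\in E\cap S_{x_0,t_0/2}).$$
Next take $\xi=t_0^2D^2U_h(x_0)\omega$ with a unit vector $\omega\in V$. For $y\in E\cap S_{x_0,\tau^{15}t_0}$, Taylor's formula gives
$$\frac{|\xi\cdot(y-x_0)|}{t_0}\le t_0\,|\omega\cdot(\nabla U_h(y)-\nabla U_h(x_0))|+\tau^{26}\le13\tau^{25}.$$
Now (2.10) with $x=x_0$ and $\lambda=\tau^{15}$ yields $\|P\xi\|\le30\tau^9$. Summing over an orthonormal basis of $V$, we get
$$h^2\,|\operatorname{tr}(PD^2U_h(x_0))|\le30d\,\tau^9.\tag{2.11}$$

*Step 6: the mass grows too fast.* Put
$$W(h)=-\int\phi'\Big(\frac{\|x_0-z\|^2}{h^2}\Big)\nu(dz).$$
By (2.1), $h^s/(CA)\le W(h)\le CAh^s$. Since $\phi''\ge0$,
$$\begin{aligned}h^{s+2}\operatorname{tr}(PD^2U_h(x_0))&=4\int\phi''\Big(\frac{\|x_0-z\|^2}{h^2}\Big)\frac{\|P(x_0-z)\|^2}{h^2}\,\nu(dz)-2kW(h)\\&\le2hW'(h)-2kW(h).\end{aligned}$$
Together with (2.9) and (2.11), this shows that
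$$\frac{hW'(h)}{W(h)}\ge k-CA\tau^9\ge s+\frac\kappa2\qquad(\tau t_0\le h\le t_0).$$
By integration,
$$\tau^{-s-\kappa/2}\le\frac{W(t_0)}{W(\tau t_0)}\le CA^2\tau^{-s}.$$
But $\tau^{-\kappa/2}\ge A^{5/2}$ by (2.3), a contradiction for large $A$. □

If $\mu(S_{x,t})\asymp t^s$ on the support for small $t$, with non-integer $s$, then $A$ can be kept fixed. For these Ahlfors regular designs, the average of $\beta$ over $(0,r]$ has exact order $r$.

## 3 Application for the local dimension of the design

The local dimension exists almost everywhere for many measures that are not Ahlfors regular. Examples are all self-similar measures (Feng and Hu [8]) and hyperbolic invariant measures of smooth dynamical systems (Barreira, Pesin and Schmeling [2]). The next result does not need its existence.

**Corollary 3.1** *Let $0<\varepsilon\le1$. Assume that $\beta(h)=O(h^{1+\varepsilon})$, or only that $\liminf_{r\to0}r^{-2-\varepsilon}\int_0^r\beta(h)\,dh<\infty$. Then*
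$$\overline s(x)-\underline s(x)\ge\frac{\varepsilon}{4c_1}\operatorname{dist}(\underline s(x),\mathbb Z)\qquad\text{for $\mu$-almost all }x.\tag{3.1}$$
*In particular, if the local dimension exists and is not an integer on a set of positive measure, then*
$$\frac1r\int_0^r\beta(h)\,dh=r^{1+o(1)}\qquad(r\to0).\tag{3.2}$$

PROOF. The covering argument behind (1.2) gives $\int\mu(dx)/\mu(S_{x,t})=O(t^{-d})$. Hence $\underline s\le d$ almost everywhere, by Fatou's lemma.

Suppose that (3.1) fails on a set of positive measure. Put $\theta(s)=\varepsilon\operatorname{dist}(s,\mathbb Z)/(4c_1)$. At a point $x$ where (3.1) fails, every rational $s$ close enough to $\underline s(x)$ satisfies
$$s-\theta(s)<\underline s(x)\le\overline s(x)<s+\theta(s).$$
So there are a non-integer $s\in(0,d)$, a number $t_1>0$ and a set $G$ of positive measure such that, with $\theta=\theta(s)$,
$$t^{s+\theta}\le\mu(S_{x,t})\le t^{s-\theta}\qquad(x\in G,\ t\le t_1).$$
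Take $A=r^{-2\theta}$. Then $A^{-N}=r^{\varepsilon/2}\ge r$, and the conditions of Theorem 2.1 hold for all small $r$. It follows that $\int_0^r\beta(h)\,dh\ge r^{2+\varepsilon/2}$, contrary to the assumption. This proves (3.1). Since $\varepsilon$ is arbitrary and $\beta(h)\le h$, (3.2) follows. □

The supremum defining $\beta(h)$ may use a different function for each $h$. In fact one function defeats all bandwidths of power form.

**Corollary 3.2** *Assume that the local dimension exists and is not an integer on a set of positive measure. Then there is a Lipschitz function $m$ such that, for all $a,c,\varepsilon>0$ and $h_n=cn^{-a}$,*
$$\limsup_{n\to\infty}\frac{|B_{h_n}(m)|}{h_n^{1+\varepsilon}}=\infty.$$

PROOF. Let $\mathcal L$ be the Banach space of Lipschitz functions vanishing at the origin, normed by $\operatorname{Lip}$. The functional $B_h\in\mathcal L^*$ has norm $\beta(h)$.

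For $h\le h'$ we have $w_h\le w_{h'}$. So the probability measure defining $\bar m_{h'}(x)$ is a mixture in which the one defining $\bar m_h(x)$ has weight $v_h(x)/v_{h'}(x)$. Therefore
$$\|B_{h'}-B_h\|\le2h'\int\Big(1-\frac{v_h}{v_{h'}}\Big)d\mu\le2h'\int\log\frac{v_{h'}}{v_h}\,d\mu.$$
By Jensen's inequality and (1.2), $\int\log(v_r/v_{r/2})\,d\mu\le C$. Summing over dyadic intervals, we see that $h\mapsto B_h$ has total variation at most $c_2r$ on $(0,r]$, with $c_2=c_2(d,q)$.

Put $\eta=r^{-2}\int_0^r\beta(h)\,dh$, which is $r^{o(1)}$ by (3.2). Split $(0,r]$ into $J=\lceil4c_2/\eta\rceil$ equal intervals $I_j$. By the Arzelà–Ascoli theorem, there is $m^{(j)}$ in the unit ball of $\mathcal L$ that attains $\beta$ at a chosen point of $I_j$. Then
$$\sum_{j=1}^J\int_{I_j}|B_h(m^{(j)})|\,dh\ge\eta r^2-\frac{2c_2r^2}J\ge\frac{\eta r^2}2.$$
Thus the continuous seminorm $Q_r(m)=\int_0^r|B_h(m)|\,dh$ has norm at least $\eta r^2/(2J)=r^{2+o(1)}$. By the Banach–Steinhaus and Baire theorems, some $m\in\mathcal L$ satisfies
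$$\sup_{r\le1}r^{-2-1/i}Q_r(m)=\infty\qquad\text{for all }i\in\mathbb N.$$

If $B_{h_n}(m)=O(h_n^{1+\varepsilon})$, the variation bound gives
$$Q_{h_n}(m)\le h_n\sup_{i\ge n}|B_{h_i}(m)|+c_2\operatorname{Lip}(m)\,h_n\sup_{i\ge n}(h_i-h_{i+1})=O(h_n^{2+\varepsilon}+h_n^{2+1/a}).$$
Since $Q_r(m)$ increases with $r$ and $h_{n+1}/h_n\to1$, this contradicts the choice of $m$. □

The following examples show that these results are sharp.

**Proposition 3.3** *There are designs in the plane with the following properties.*

*(i) Given $0<\varepsilon\le1$ and $0<s<1/(1+\varepsilon)$: $\beta(h)=O(h^{1+\varepsilon})$, while $\underline s=s$ and $\overline s=(1+\varepsilon)s$ on the support.*

*(ii) Given $0<s<1$: $\beta(h)=o(h)$, while the local dimension is $s$ on the support.*

*For $q=0$, in both cases $\beta$ vanishes along a sequence tending to zero.*

For $s<1/2$, part (i) gives $\overline s-\underline s=\varepsilon\operatorname{dist}(\underline s,\mathbb Z)$, so only the constant in (3.1) can be improved. It also shows that a non-integer Hausdorff dimension alone is compatible with $\beta(h)=O(h^2)$. By part (ii), the $o(1)$ in (3.2) is needed. By the last statement, so is the average over $h$.

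PROOF. Let $2\le M_1\le M_2\le\cdots$ be powers of two. Choose $r_j>0$ such that $r_{j+1}\le\ell_j/16$, where $\ell_j=2r_j\sin(\pi/M_j)$. Let $\mu$ be the distribution of $\sum_jr_j\omega_j$, where the $\omega_j$ are independent and uniform on the $M_j$-th roots of unity.

Fixing $\omega_1,\dots,\omega_j$ defines a cluster of level $j$, of diameter at most $4r_{j+1}$. Distinct clusters of level $j$ are more than $\ell_j/2$ apart. For $q=0$ and $h=\ell_j/2$, each window therefore contains exactly one cluster, and $\beta(h)=0$.

Let $\ell_j/2\le h\le\ell_{j-1}/2$, and define $\mu_h$ by $\int m\,d\mu_h=\int\bar m_h\,d\mu$. The kernel does not connect distinct clusters of level $j-1$, so each has the same mass under $\mu$ and $\mu_h$. On such a cluster, both measures are invariant under rotation by $2\pi/M_j$ about its center. This rotation permutes the subclusters of level $j$ cyclically. Hence these also have the same mass under both measures, and
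$$\beta(h)\le4r_{j+1}.\tag{3.3}$$
In the same range of $h$, uniformly for $x$ in the support,
$$\mu(S_{x,h})\asymp\frac{\min\{1,h/r_j\}}{M_1\cdots M_{j-1}}.$$
The logarithm of the right side is piecewise linear in $\log h$. So $\underline s$ and $\overline s$ can be read off along $h=r_j$ and $h=\ell_j/2$. Below, $L$ is a large integer.

For (i), define $\rho>1$ by $\rho=(1+\varepsilon)(1+s(\rho-1))$, and take
$$r_j=2^{-L\rho^j},\qquad M_j=2^{\lfloor s(\rho-1)L\rho^j\rfloor}.$$
Then $r_{j+1}\asymp\ell_j^{1+\varepsilon}$ and $\log(M_1\cdots M_j)\sim s\log(1/r_{j+1})$. This gives the two local dimensions, and (3.3) gives the bound on $\beta$.

For (ii), take $M_j=2^{Lj}$ and $r_j=(M_1\cdots M_{j-1})^{-1/s}$. Then $\log r_{j+1}/\log r_j\to1$, so the local dimension is $s$. Also $r_{j+1}/\ell_j\to0$, so $\beta(h)=o(h)$ by (3.3). □

## 4 Application for the density estimation of the residual

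We first show that the remainder in [9] is really part of the risk. From here on, constants may also depend on $\mu,m,f,K$, but not on $n$ or $h$. Put
$$\gamma_n(h)=\int\frac{\mu(dx)}{1+n\mu(S_{x,h})}.$$
If the support is covered by $J$ sets of diameter at most $h$, then $\gamma_n(h)\le J/n$. The upper bound below follows the arguments of [9] and Walk [17].

**Proposition 4.1** *For $0<h\le1$,*
$$R_n\le C\big(n^{-2/5}+|B_h(m)|+h^2+\gamma_n(h/2)\big).\tag{4.1}$$
*If $m\ge1$ on the support of $\mu$, then also*
$$n^{-2/5}+\gamma_n(h)\le CR_n,\qquad|B_h(m)|\le C(R_n+h^2).\tag{4.2}$$

PROOF. For $x$ in the support, put
$$\xi_i=h^{-2q}w_h(x,X_i)\in[0,1],\qquad\Sigma=\sum_i\xi_i,\qquad\Sigma'=\Sigma-\xi_1.$$
Since $\xi_i\ge(3/4)^q$ for $X_i\in S_{x,h/2}$, the usual bound for inverse binomial moments gives
$$\big(\mathbb E\{(1+\Sigma')^{-2}\}\big)^{1/2}\le\frac C{1+n\mu(S_{x,h/2})}.\tag{4.3}$$

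*Squared error.* Put $\Delta=\mathbb E\int(m_n-m)^2d\mu$ and $\pi=\int\mathbb P\{\Sigma=0\}\,\mu(dx)$, and condition on the $X_i$. If $\Sigma=0$, the squared error is $m(x)^2$. Otherwise the bias is at most $Ch$ in absolute value, and the variance is $\mathbb E\{Z^2\}\sum_i\xi_i^2/\Sigma^2$. Here
$$\frac1{\#\{i:X_i\in S_{x,h}\}}\le\frac{\sum_i\xi_i^2}{\Sigma^2}\le\frac2{1+\Sigma}.$$
Using (4.3) for the upper bounds and Jensen's inequality for the lower bound, we get
$$\pi+\Delta\le C(h^2+\gamma_n(h/2)),\qquad\text{and}\qquad \pi+\gamma_n(h)\le C\Delta\ \text{ if }m\ge1.\tag{4.4}$$

*Mean.* The variable $\xi_1(m(X_1)-\bar m_h(x))$ is centered and independent of $\Sigma'$. Thus
$$\mathbb E\{m_n(x)\}-\bar m_h(x)\mathbb P\{\Sigma>0\}=n\,\mathbb E\Big\{\Big(\frac{\xi_1}\Sigma-\frac{\xi_1}{1+\Sigma'}\Big)(m(X_1)-\bar m_h(x))\Big\}.$$
The first factor lies between $0$ and $\xi_1/(\Sigma(1+\Sigma))$. By symmetry in the indices, the right side is at most $Ch\,\mathbb E\{(1+\Sigma)^{-1}\}$ in absolute value. Hence
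$$\Big|\mathbb E\int(m_n-m)\,d\mu-B_h(m)\Big|\le C(\pi+h\gamma_n(h/2)).\tag{4.5}$$

*Variance.* Deleting the first observation changes $m_n(x)$ by at most
$$C\xi_1/\Sigma\le CI_{\{X_1\in S_{x,h}\}}/(1+\Sigma').$$
Condition on $X_1$, and apply Minkowski's inequality, (4.3) and (1.2). The change in $\int m_n\,d\mu$ then has $L_2$ norm at most $C/n$. The Efron–Stein inequality [7] gives $\operatorname{Var}(\int m_n\,d\mu)\le C/n$. Now (4.1) follows from (1.1), (4.4) and (4.5).

*Lower bounds.* Both $f_n$ and $f$ vanish outside a fixed interval. So $CR_n$ bounds the absolute values of
$$\mathbb E\int z\,(f_n-f)\,dz=-\mathbb E\int(m_n-m)\,d\mu$$
and of
$$\mathbb E\int z^2(f_n-f)\,dz=\Delta+b_n^2\int u^2K(u)\,du.$$
The second identity and (4.4) give $n^{-2/5}+\pi+\gamma_n(h)\le CR_n$. By the Cauchy–Schwarz inequality and (1.2),
$$\gamma_n(h/2)^2\le\gamma_n(h)\int\frac{\mu(S_{x,h})}{\mu(S_{x,h/2})}\,\mu(dx)\le C\gamma_n(h).$$
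Thus $h\gamma_n(h/2)\le C(h^2+R_n)$. The first identity and (4.5) complete the proof of (4.2). □

**Corollary 4.2** *Assume that the local dimension equals a non-integer $s$ on a set of positive measure. Then there is a Lipschitz regression function such that, for every bandwidth $h_n=cn^{-a}$ with $a,c>0$,*
$$\limsup_{n\to\infty}\frac{\log R_n}{\log n}\ \ge\ -\min\Big\{\frac25,\ a,\ (1-as)_+\Big\}.\tag{4.6}$$
*If in addition the support has upper box dimension $s$, then the reverse inequality holds for every Lipschitz regression function. In that case the best exponent that these bandwidths guarantee is exactly*
$$\min\Big\{\frac25,\ \frac1{s+1}\Big\}.$$

PROOF. Take $m$ from Corollary 3.2 and add a constant so that $m\ge1$ on the support. This does not change $B_h(m)$. Suppose that $R_n=O(n^{-\rho})$.

For each $\theta>0$, the assumption on the local dimension gives
$$\gamma_n(h_n)\ge \frac{c_\theta}{1+nh_n^{s-\theta}}$$
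for large $n$, with $c_\theta>0$. The first part of (4.2) therefore yields $\rho\le\min\{2/5,(1-as)_+\}$. If $\rho>a$, the second part gives $B_{h_n}(m)=O(h_n^{1+\varepsilon})$ for some $\varepsilon>0$, contrary to Corollary 3.2. This proves (4.6).

The reverse inequality follows from (4.1), since $|B_h(m)|\le Ch$ and $\gamma_n(h/2)\le\min\{1,h^{-s+o(1)}/n\}$. The choice $a=1/(s+1)$ is optimal. □

The bandwidth in [9] has $a=1/(d+2)$. With it, under every design of non-integer dimension, the guaranteed exponent is at most $1/(d+2)$. So the remainder in their Corollary 4.1 cannot be dropped, even for $d=1$.

## 5 Application for designs of integer dimension

In integer dimension, mild regularity gives the full cancellation. The density may jump and need not be bounded away from zero.

**Proposition 5.1** *Let $s\ge1$ be an integer, and let $\mu$ have a density of bounded variation on an $s$-dimensional affine subspace. Then $\beta(h)=O(h^2)$. For $h_n=cn^{-1/(s+2)}$ and every Lipschitz $m$,*
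$$R_n=O(n^{-2/5}+n^{-2/(s+2)}).$$

PROOF. Identify the subspace with $\mathbb R^s$, and let $\sigma$ be the total variation measure of the gradient of the density. The convolution $v_h$ is continuous, and $\|\nabla v_h(z)\|\le h^{2q}\sigma(S_{z,h})$ almost everywhere. Hence
$$|v_h(x)-v_h(y)|\le h^{2q+1}\sigma(S_{x,3h})\qquad(\|x-y\|\le h).$$
By (1.3),
$$\beta(h)\le Ch^2\iint_{\|x-y\|\le h}\frac{\sigma(S_{x,3h})}{\mu(S_{x,h/2})\,\mu(S_{y,h/2})}\,\mu(dy)\mu(dx).$$
Apply (1.2) in $y$, then Fubini's theorem, and then (1.2) in $x$. This gives $\beta(h)\le Ch^2\sigma(\mathbb R^s)$. The bound on $R_n$ follows from (4.1). □

**Corollary 5.2** *For $0\le s\le\min\{d,3\}$, the following statements are equivalent.*

*(i) There is a design with local dimension $s$ almost everywhere such that, for every Lipschitz $m$, some bandwidth $h_n=cn^{-a}$ with $a,c>0$ gives $R_n=O(n^{-2/5})$.*

*(ii) $s\in[0,3/2]\cup\{2,3\}$.*

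PROOF. For non-integer $s>3/2$ we have $1/(s+1)<2/5$, so Corollary 4.2 excludes (i). For $s\le3/2$, take an Ahlfors regular design of dimension $s$ and $a=2/5$. Then $\gamma_n(h_n/2)\le C/(nh_n^{3/2})$, and every term of (4.1) is $O(n^{-2/5})$. For $s\in\{2,3\}$, apply Proposition 5.1 to the uniform distribution on an $s$-dimensional cube. □

The loss for $d\le3$ comes from a common shift of the residuals, and centering them removes it. To see this, apply (1.1) to $m_n-\int(m_n-m)\,d\mu$, for which the middle term vanishes. Its residuals differ from the empirically centered residuals by a common shift of expected size $O(n^{-1/2})$. Such a shift changes the $L_1$ error by at most $\int|f'|$ times its size. By (4.4), the centered estimate with $h_n=cn^{-1/(d+2)}$ therefore has risk $O(n^{-2/5}+n^{-2/(d+2)})$ under every design.
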